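# Coded Power Control: The Four Speeds of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker (DM 1) who knows an i.i.d. state in advance can coordinate a second one (DM 2) through its own actions, even if these are monitored with noise and DM 1 never observes DM 2. Larrousse and Lasaulce found the limiting payoff of this scheme, called coded power control. We determine how much of that payoff is lost with $T$ stages and a foresight of $L\le T$ stages. We assume finite alphabets, past states known to DM 2, and a monitoring channel with no zero entry.

For every such channel, and for Lebesgue-almost every state distribution and payoff function, the loss is zero or has one of the orders
$$L^{-1/2}+T^{-2/5},\qquad L^{-1/2},\qquad L^{-1}+T^{-2/3},\qquad L^{-1},$$
the last two up to a factor $\log^2L$. Two linear tests on the single-letter optimizer decide which order applies, and each occurs on an open set of problems. In the last two classes, a new code uses the past states to absorb the fluctuations of the channel. In the first two, the square-root penalty is unavoidable, and it disappears if DM 1 sees the actions of DM 2.

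## I. Introduction

Suppose that one transmitter can forecast the state of a wireless network and another cannot. Without a signalling channel, the first can still inform the second by modulating its power level, at some cost to the current payoff. Gossner, Hernández and Neyman [2] found the best long-run compromise when actions are observed perfectly; see also [3]. Larrousse and Lasaulce [1] treated noisy monitoring under the name of coded power control (CPC). They showed that one information constraint describes the limiting payoff, and that the informed decision-maker (DM) loses nothing by never observing the other. Further information structures are studied in [4], [5].

These results let both the horizon and the foresight grow without bound. A real forecast is finite, so the size of the remaining gap decides whether the limit is a useful benchmark. We know of no published result on the order of this gap under noisy monitoring. The finite-blocklength theory of empirical coordination in [6] concerns a dedicated noiseless link. Asnani and Weissman [7] study source transmission with a fixed lookahead by dynamic programming. The closest work is that of Kochman, Ordentlich and Polyanskiy [8]. They prove an $\Omega(n^{-1/2})$ gap in expected distortion for block transmission of a binary source over a binary symmetric channel with bandwidth expansion.

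This paper classifies the gap for almost every problem whose monitoring channel has no zero entry. With full foresight, the possible exponents of $1/T$ are $2/5$, $1/2$, $2/3$ and $1$. The classification also qualifies the conclusion of [1] about observing DM 2. In two of the four classes, the absence of that observation causes almost all of the gap.

Several tools come from earlier work. Testing a code on a slightly worse channel is the method of [8] and of Sahai [9]. Our entropy comparison under erasures resembles the area theorem [10]. Decoders that know past source symbols are studied in [11], [12]. The threshold decoder and its use with acknowledgements follow [13], and the selection of codewords is a form of rejection sampling [14].

## II. Problem statement

At stage $t\le T$ the state is $S_t$, DM 1 plays $X_t$ and DM 2 plays $A_t$. These variables are called $X_0,X_1,X_2$ in [1]. The states are i.i.d. with law $\rho$. After the stage, DM 2 learns $S_t$ and the output $Y_t$ of a memoryless channel $\Gamma(y|x)$ with input $X_t$. The alphabets $\mathcal S,\mathcal X,\mathcal A,\mathcal Y$ are finite. **Throughout, all entries of $\rho$ and $\Gamma$ are positive.**

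Strategies with foresight $L$ have the form
$$X_t=\sigma_t\big(S^{\min(t+L,T)}\big),\qquad A_t=\tau_t(S^{t-1},Y^{t-1}).$$
Let $v_{T,L}$ be the maximum of $\frac1T\sum_t\mathbb E\,w(S_t,X_t,A_t)$. Common randomness does not raise it, since its best realization can be fixed. The model of [1] is the case $L=T$.

Let $\mathcal Q$ be the set of laws of $(S,X,A)$ with first marginal $\rho$, each extended to $Y$ by $\Gamma$. Put
$$\Phi(Q)=I(S;A)-I(X;Y|S,A),\qquad v=\max\{\mathbb E_Qw:Q\in\mathcal Q,\ \Phi(Q)\le0\}.\tag1$$
By Lemma 1, Theorem 1 and the converse proof in [1], $\Phi$ is convex, $v_{T,L}\le v$, and $v_{T,T}\to v$. We study the *loss* $v-v_{T,L}$.

Let $v_0=\max_a\mathbb E\max_xw(S,x,a)$ be the value without communication. Let $\bar v=\mathbb E\max_{x,a}w(S,x,a)$ be the value with costless communication. If $v=v_0$, the loss is always zero.

**Definition 1.** The problem is *nondegenerate* if $v_0<v<\bar v$, if (1) has a unique optimizer $Q^*$, and if $Q^*$ remains optimal when some positive constant is added to $w$ outside the support of $Q^*$.

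Call $a$ *used* if $Q^*(a)>0$. For a used $a$, let $\pi_a$, $q_a$ and $\rho_a$ be the laws of $(S,X)$, $(S,Y)$ and $S$ given $A=a$. Let $\Sigma_a$ be the support of $\pi_a$. For a law $\pi$ of $(S,X)$, let $\pi\Gamma$ be the resulting law of $(S,Y)$. Let $\mathcal P$ be the polytope of those $Q\in\mathcal Q$ that are supported in $\operatorname{supp}Q^*$ and satisfy $Q(s,y,a)=Q(a)q_a(s,y)$.

**Definition 2.** A nondegenerate problem is *curved* if $\mathcal P=\{Q^*\}$, and *flat* otherwise. It is *flexible* if there are used actions $a\ne b$ and a law $\pi$ supported in $\Sigma_a\cap\Sigma_b$ with $\pi\Gamma=q_a$. Otherwise it is *rigid*.

If the rows of $\Gamma$ are linearly independent, these tests simplify. The problem is curved exactly when the $\rho_a$ are linearly independent. It is rigid exactly when no $\Sigma_a$ is contained in another.

One lower bound needs an arithmetic condition. Lemma 1 will show that $q_a>0$. For used actions $b\ne b'$, call $(s,y)$ an *ascent* for $(b,b')$ if $\rho_b(s)>\rho_{b'}(s)$ and $q_b(y|s)\ge q_{b'}(y|s)$. Its *height* is $\log[q_b(s,y)/q_{b'}(s,y)]>0$.

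**Definition 3.** The problem is *non-resonant* if the $\rho_a$ are distinct and none of the numbers
$$\log\frac{\Gamma(y|x)\,q_a(s,y')}{\Gamma(y'|x)\,q_a(s,y)}$$
is a sum of one or more heights, with repetitions allowed.

## III. Main analytical result

Logarithms are natural. The constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $(\rho,\Gamma,w)$. Define $\psi(T,L)$ by the following table.

| | rigid | flexible |
|---|---|---|
| **curved** | $L^{-1/2}+T^{-2/5}$ | $L^{-1}+T^{-2/3}$ |
| **flat** | $L^{-1/2}$ | $L^{-1}$ |

**Theorem 1.** *Consider a nondegenerate problem, with $L$ sufficiently large and $T\ge L$.*

1. *If the problem is rigid, then $c\,\psi\le v-v_{T,L}\le C\psi$.*
2. *If it is flexible, then $v-v_{T,L}\le C\psi\log^2L$. If it is also non-resonant, then $v-v_{T,L}\ge c\,\psi$.*

**Theorem 2.** *Fix the alphabets and a positive $\Gamma$. For Lebesgue-almost every $(\rho,w)$, either $v=v_0$ or the problem is nondegenerate and non-resonant.*

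*If $|\mathcal S|=|\mathcal X|=2$ and the rows of $\Gamma$ differ, each of the four classes contains a nonempty open set of $(\rho,w)$. One can take $|\mathcal A|=2$ for the curved classes and $|\mathcal A|=3$ for the flat ones.*

**Theorem 3.** *Let $v^{\rm obs}_{T,L}$ be the optimal payoff when $\sigma_t$ may also depend on $A^{t-1}$. For every nondegenerate problem, $L$ sufficiently large and $T\ge L$,*
$$v-v^{\rm obs}_{T,L}\le C\psi_{\rm flex}\log^2L,$$
*where $\psi_{\rm flex}$ is the flexible entry in the problem's row of the table. In a rigid problem, observing DM 2 therefore recovers at least a fraction $1-o(1)$ of the loss as $L\to\infty$.*

### A. Proof of Theorem 1

We begin with the structure of the optimizer. Write $I^*=I_{Q^*}(S;A)$ and
$$\iota(s,x,a,y)=\log\frac{\rho(s)\Gamma(y|x)}{q_a(s,y)},\qquad \mathcal D(Q)=\sum_aQ(a)\,D\big(Q_{SY|A=a}\,\|\,q_a\big).$$

**Lemma 1.** *In a nondegenerate problem, $I^*>0$, $\Phi(Q^*)=0$ and $q_a>0$. Deleting the unused actions changes the loss by at most a constant factor. After their deletion,*
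$$w(s,x,a)=\mu(s)-g(s,x,a)-\lambda\sum_y\Gamma(y|x)\,\iota(s,x,a,y),\tag2$$
*where $\lambda>0$, $\mathbb E_\rho\mu=v$, and $g\ge0$ vanishes exactly on $\operatorname{supp}Q^*$. For every $Q\in\mathcal Q$,*
$$\Phi(Q)=\mathcal D(Q)-\mathbb E_Q\iota,\qquad v-\mathbb E_Qw+\lambda\Phi(Q)=\mathbb E_Qg+\lambda\mathcal D(Q).\tag3$$
*There is a smooth curve $Q^{(r)}\in\mathcal Q$, $|r|\le r_0$, with the support of $Q^*$ and $Q^{(0)}=Q^*$, along which $I(X;Y|S,A)=e^rI(S;A)$ and*
$$\mathbb E_{Q^{(r)}}w=v+\lambda\Phi(Q^{(r)})-O(\chi r^2).\tag4$$
*Here $\chi=1$ in the curved case. In the flat case $\chi=0$ and the curve lies in $\mathcal P$.*

*Proof.* Since $v>v_0$, we have $I^*>0$. Thus $\Gamma$ has positive capacity and $\Phi$ takes negative values. By convex duality, $Q^*$ maximizes $\mathbb E_Qw-\lambda\Phi(Q)$ on $\mathcal Q$ for some $\lambda\ge0$. Since $v<\bar v$, we have $\lambda>0$, and hence $\Phi(Q^*)=0$.

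Suppose that $Q^*(s,a)=0$ for a used $a$. Mixing in a weight $\xi$ of a law with $A=a$ would raise $H(S|A)$ by order $\xi\log(1/\xi)$ and lower the other terms by $O(\xi)$. This is impossible, so $q_a>0$.

The law $Q^\circ(s,x,a)=\rho(s)Q^*(a)Q^*(x|s,a)$ has the support of $Q^*$, and $\Phi(Q^\circ)<0$. By convexity, $\Phi$ has nonzero slope at $Q^*$ along the line through these two laws. Stationarity along this line determines $\lambda$ from the values of $w$ on $\operatorname{supp}Q^*$.

Let $w'$ be the raised payoff of Definition 1. Its limiting value is still $v$. Strategies with loss $\eta$ therefore spend an expected fraction $O(\eta)$ of the stages outside $\operatorname{supp}Q^*$. Replacing every unused action by a fixed used one changes no signal and costs $O(\eta)$. From now on, all actions are used.

The first identity in (3) follows from $\Phi=H(S)-H(S,Y|A)+H(Y|X)$. As $\mathcal D$ vanishes to second order at $Q^*$, this law maximizes the linear function $\mathbb E_Q[w+\lambda\iota]$ on $\mathcal Q$. This gives (2), with $g\ge0$ and $g=0$ on the support, and then the second identity in (3). The same argument for $w'$ gives the same $\lambda$ and $\mu$, so $g>0$ off the support.

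On $\mathcal P$, the function $\Phi$ is affine and $\mathbb E_Qw=v+\lambda\Phi(Q)$. By uniqueness, $\Phi$ vanishes on $\mathcal P$ only at $Q^*$. In the flat case, take a line through $Q^*$ and another point of $\mathcal P$. In the curved case, take the line through $Q^\circ$. Near $Q^*$, either line can be parametrized by $r$, and (3) gives (4). ∎

The argument can be reversed. Suppose that a law $Q^*$ with $\Phi(Q^*)=0$, $I^*>0$ and all $q_a>0$ satisfies (2), with $\lambda>0$ and with $g\ge0$ vanishing exactly on its support. Suppose also that $\Phi$ has no other zero on $\mathcal P$. Then (3) shows that the problem is nondegenerate with optimizer $Q^*$. We call such data a *certificate*.

#### Converse proof

Fix strategies with loss $\eta$. Let $H_t=(S^{t-1},Y^{t-1})$, and let $p_t$ be the conditional law of $(S_t,Y_t)$ given $H_t$. Put
$$d_t=\mathbb E\,D(p_t\|q_{A_t}),\qquad \eta_t=\mathbb E\,g(S_t,X_t,A_t)+\lambda d_t,$$
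$$B_t=I(S_{t+1}^T;Y^t|S^t)=\sum_{i\le t}\big[H(Y_i|S^t,Y^{i-1})-H(Y_i|X_i)\big].\tag5$$
Thus $B_t$ is the information that DM 2 holds about future states. Each summand in (5) is nonnegative, and $B_0=B_T=0$. The chain rule gives
$$\sum_{i\le t}\mathbb E\,\iota(S_i,X_i,A_i,Y_i)=B_t+\sum_{i\le t}d_i.\tag6$$
Taking $t=T$ and using (2), we obtain $T\eta=\sum_t\eta_t$.

Let $B=\max_tB_t$. We claim that
$$B\le L\log|\mathcal S|\ \text{ always},\qquad B\le CT\sqrt\eta\ \text{ in the curved case}.\tag7$$
The first bound holds because $X^t$ depends only on $S^{t+L}$. For the second, the law $Q_t$ of $(S_t,X_t,A_t)$ satisfies $\mathbb E_{Q_t}g+\lambda\mathcal D(Q_t)\le\eta_t$ by convexity. Hoffman's bound [15] says that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. With Pinsker's inequality and $\mathcal P=\{Q^*\}$, it gives $\|Q_t-Q^*\|\le C\sqrt{\eta_t}$. Since $\mathbb E_{Q^*}\iota=0$, the claim follows from (6) and the Cauchy–Schwarz inequality.

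**Lemma 2.** *There is a constant $K$ with the following property. Let $\mathcal W=\{u+1,\dots,u'\}$ have length $n\ge K(1+B_u+B_{u'})$. Then $\sum_{t\in\mathcal W}\eta_t\ge c\sqrt n$ in a rigid problem, and $\sum_{t\in\mathcal W}\eta_t\ge c$ in a non-resonant problem.*

*Proof.* Sums over $t$ run over $\mathcal W$. Let $\bar Q$ be the average of the $Q_t$ on $\mathcal W$. Convexity, (6), compactness and the uniqueness of the zero of $\Phi$ on $\mathcal P$ show that
$$\bar Q\to Q^*\quad\text{as}\quad \tfrac1n\Big(B_u+B_{u'}+\sum_t\eta_t\Big)\to0.\tag8$$

*Rigid case.* We erase a few signals. An entropy count will show that this must change many actions of DM 2, while rigidity will show that it changes few.

We may assume that $\sum_t\eta_t\le\sqrt n$. For large $K$, (8) then gives
$$\sum_t\mathbb E\log\frac{\Gamma(Y_t|X_t)}{q_{A_t}(Y_t|S_t)}-B_{u'}\ge\frac{nI^*}2.\tag9$$

Let $\delta=\kappa/\sqrt n$, where $\kappa$ is a small constant. Put each stage of $\mathcal W$ in a random set $\mathcal E$, independently with probability $\delta$. Form $Y'$ by replacing the signals in $\mathcal E$ with independent uniform symbols. Let $N$ denote $\mathcal E$ together with these symbols, and put $A'_t=\tau_t(S^{t-1},Y'^{\,t-1})$.

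The inputs of the channel depend only on the states. Hence the law of $(S^T,Y'^{\,T})$ has density
$$\Lambda=\prod_t\Big(1-\delta+\frac{\delta}{|\mathcal Y|\,\Gamma(y_t|x_t)}\Big)$$
with respect to the law of $(S^T,Y^T)$. Under the latter, $\mathbb E(\Lambda-1)^2\le(1+C\delta^2)^n-1\le C\kappa^2$. Let $G$ be the event $\Lambda(S^T,Y'^{\,T})\le2$. Since $\Lambda\le2(\Lambda-1)^2$ when $\Lambda>2$,
$$\Pr(G^c)\le C\kappa^2,\qquad \mathbb E[1_G\,g(S_t,X_t,A_t')]\le2\eta_t.\tag{10}$$

Rigidity and compactness give, for all $a\ne b$ and every law $\nu$ of $(S,X,Y)$,
$$\mathbb E_\nu[g(S,X,a)+g(S,X,b)]+D(\nu_{SY}\|q_a)+D(\nu\|\nu_{SX}\otimes\Gamma)\ge c.$$
On $G\cap\{A'_t\neq A_t\}$, apply this with $(a,b)=(A_t,A'_t)$ and with $\nu$ the conditional law of $(S_t,X_t,Y_t)$ given $(H_t,N,1_G)$. The expectation of the first divergence is
$$d_t+I(S_t,Y_t;1_G|H_t,N).$$
By convexity, the expectation of the second is at most $I(Y_t;1_G|S^T,Y^{t-1},N)$. Each of these two families of mutual informations sums to at most $\log2$. With (10), we obtain
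$$\sum_t\Pr(G,\ A'_t\ne A_t)\le C\Big(1+\sum_t\eta_t\Big).\tag{11}$$

Now let $O=(S_{\mathcal W},Y_{\mathcal W\setminus\mathcal E})$ and $h=H(S_{\mathcal W},Y_{\mathcal W}|H_{u+1})$. Expanding the entropy of $Y_{\mathcal E}$ by the chain rule and using (5),
$$H(O|H_{u+1},\mathcal E)\ge h-\delta\sum_tH(Y_t|S^{u'},Y^{t-1})\ge h-\delta\sum_tH(Y_t|X_t)-\delta B_{u'}.\tag{12}$$

For an upper bound, let the message $\Omega$ consist of $1_G$ and, if $G$ fails, of $Y_{\mathcal E}$. By (10) and the Cauchy–Schwarz inequality,
$$H(\Omega|\mathcal E)\le\log2+C\kappa(\delta n+1).$$
Someone who knows $(H_{u+1},N,\Omega)$ and reads $O$ stage by stage can compute $A'_t$ on $G$, and $A_t$ on $G^c$. Let this person predict stage $t$ by the law $q_a$ of the computed action $a$, or by $\rho_a$ if $t\in\mathcal E$. Gibbs' inequality gives
$$H(O|H_{u+1},\mathcal E)\le H(\Omega|\mathcal E)+h+\sum_td_t+\delta\sum_t\mathbb E\log q_{A_t}(Y_t|S_t)+C\sum_t\Pr(G,\ A'_t\ne A_t).$$
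Combining this with (9), (11) and (12) yields
$$\tfrac12\delta nI^*\le C\kappa\,\delta n+C+C\sum_t\eta_t .$$
Choose $\kappa$ with $C\kappa\le I^*/4$, and then choose $K$ large. Since $\delta n=\kappa\sqrt n$, the claim follows.

*Non-resonant case.* If the claim fails, there is a sequence of strategies and windows with $\sum_t\eta_t\to0$ and $(1+B_u+B_{u'})/n\to0$. Since $I^*>0$, we can fix $(s,x,a)\in\operatorname{supp}Q^*$ and $y,y'$ such that
$$\frac{\Gamma(y|x)}{\Gamma(y'|x)}\ne\frac{q_a(s,y)}{q_a(s,y')}.\tag{13}$$
By (8) and (5), we can choose $i\in\mathcal W$ so that $Q_i(s,x,a)\ge Q^*(s,x,a)/2$ and $H(Y_i|S^{u'},Y^{i-1})-H(Y_i|X_i)\to0$.

Let $O$ now denote $(S^{u'},Y^{u'})$ with $Y_i$ removed. Given $X_i$, the signal $Y_i$ is independent of $O$. Therefore
$$\mathbb E\,D\big(\Gamma(\cdot|X_i)\,\|\,P_{Y_i|O}\big)=H(Y_i|O)-H(Y_i|X_i)\to0,$$
where $P$ is the true law of $(S^{u'},Y^{u'})$.

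Let $R$ be the law that agrees with $P$ up to stage $u$ and then draws each $(S_t,Y_t)$ from $q_{A_t}$. We have $D(P\|R)=\sum_td_t\to0$. Consequently, the log-odds $m=\log[R(y|O)/R(y'|O)]$ satisfy
$$m-\log\frac{\Gamma(y|X_i)}{\Gamma(y'|X_i)}\to0\quad\text{in probability}.\tag{14}$$
So, under both $P$ and $R$, the distance from $m$ to the finite set $\mathcal T=\{\log[\Gamma(y|x')/\Gamma(y'|x')]:x'\in\mathcal X\}$ tends to zero in probability.

Let $b_t$ and $b'_t$ be the actions of DM 2 when $Y_i$ is set to $y$ and to $y'$. By the definition of $R$,
$$m=\log\frac{q_{A_i}(S_i,y)}{q_{A_i}(S_i,y')}+\sum_{t=i+1}^{u'}\log\frac{q_{b_t}(S_t,Y_t)}{q_{b'_t}(S_t,Y_t)}.\tag{15}$$
Call $t$ a *disagreement* if $b_t\ne b'_t$. Let $F$ be the event that $Y_i=y$ and at least one disagreement occurs. By (13)–(15), $P(F)$ stays bounded away from zero, and hence so does $R(F)$.

Whether $t$ is a disagreement is known before stage $t$. Under $R$, a disagreement produces an ascent for $(b_t,b_t')$ with conditional probability at least $q_{\min}=\min q_a(s,y)$. Fix an integer $k$. Let $F_k\subset F$ be the event that the first $k$ disagreements, or all of them if there are fewer, produce ascents. Then $R(F_k)\ge q_{\min}^kR(F)$. There are two possibilities on $F_k$.

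- If there are fewer than $k$ disagreements, non-resonance keeps $m$ a fixed distance away from $\mathcal T$.
- Otherwise, for $k$ large enough, the partial sum in (15) exceeds $\max\mathcal T+2$ after the $k$th disagreement. Under $R$, given $Y_i=y$, the exponentials of minus the partial sums form a martingale. By Markov's inequality, $m\ge\max\mathcal T+1$ with conditional probability at least $1-1/e$.

Thus $m$ stays away from $\mathcal T$ with $R$-probability bounded below, a contradiction. ∎

Cut the horizon into windows of length $\lceil K(1+2B)\rceil$. If that length exceeds $T$, use the whole horizon as one window, which is allowed because $B_0=B_T=0$. Lemma 2 gives
$$\eta\ge c(1+B)^{-1/2}\ \text{ (rigid)},\qquad \eta\ge c(1+B)^{-1}\ \text{ (non-resonant)}.\tag{16}$$
The first bound in (7) now gives $\eta\ge cL^{-1/2}$ and $\eta\ge cL^{-1}$, respectively. In the curved case, the second bound gives $\eta^2(1+CT\sqrt\eta)\ge c$ and $\eta(1+CT\sqrt\eta)\ge c$. These imply $\eta\ge cT^{-2/5}$ and $\eta\ge cT^{-2/3}$. The converse is proved. ∎

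#### Implementability

We construct an *episode* of $J$ blocks, depending on a large integer $M$, and use common randomness. In each block, DM 2 starts with a coarse action sequence. The states and signals of the block help it finish decoding a finer sequence, to which it then switches.

*Step 1: lengths and target laws.* Put $\alpha_k=\phi(\min(k,J-k))$, with $\phi$ and $J$ as below. Here $\beta>0$ is a small constant. The last three columns give the orders that we shall obtain.

| class | $\phi(j)$ | $J$ | length | foresight | total loss |
|---|---|---|---|---|---|
| curved, rigid | $(\sqrt M+j)^4$ | $M$ | $M^5$ | $M^4$ | $M^3$ |
| curved, flexible | $(\sqrt M+j)^2\log M$ | $M$ | $M^3\log M$ | $M^2\log M$ | $M\log M$ |
| flat, rigid | $M(1+\beta)^j$ | $2\lceil\log_{1+\beta}M\rceil$ | $M^2$ | $M^2$ | $M$ |
| flat, flexible | $(1+\beta)^j\log^2M$ | $2\lceil\log_{1+\beta}M\rceil$ | $M\log^2M$ | $M\log^2M$ | $\log^2M$ |

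In the rigid case, set $\gamma_k=\alpha_{k+1}$. In the flexible case, set
$$\gamma_k=\alpha_{k+2}-\theta_{k+1},\qquad\theta_k=K'\sqrt{\alpha_k\log M},$$
where $K'$ is a large constant. Let $r_k=\log(\gamma_k/\alpha_k)$. Block $k$ has target law $Q^{(r_k)}$ and length $n_k=\lceil\alpha_k/I_{Q^{(r_k)}}(S;A)\rceil$. Under this law,
$$n_kI(S;A)=\alpha_k+O(1),\qquad n_kI(X;Y|S,A)=\gamma_k+O(1),$$
$$n_k\mathbb E w=n_kv+\lambda(\alpha_k-\gamma_k)-O(1+\chi n_kr_k^2).\tag{17}$$

We extend this law to a law $Q_k$ with one more variable $V$. Both $A$ and a coarse action $U$ are functions of $V$.

- In the rigid case, $V=A$ and $U$ is a fixed action.
- In the flexible case, take $a,b,\pi$ from Definition 2. We have $q_a\ne q_b$, since otherwise moving a little of $\pi$ from $a$ to $b$ would give a second optimizer. Put $\epsilon_k=2\theta_k/[n_kD(q_a\|q_b)]$. Detach the mass $\epsilon_k\pi$ from the event $A=a$, and on it set $V=*$ and $U=b$. Elsewhere set $V=U=A$.

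*Step 2: selecting a word.* Let $u^n$ be known to both DMs and $s^n$ to DM 1. A codebook contains independent words with law $\prod_tQ_k(v_t|u_t)$, labelled by pairs $(z,j)\in\mathbb Z\times\mathbb N$. Call $z$ the *weight* of the label.

DM 1 draws $\tilde v^n$ from $\prod_tQ_k(v_t|s_t,u_t)$. Let $\mathcal C$ be the set of words having the same joint type with $(s^n,u^n)$ as $\tilde v^n$. DM 1 sets
$$z=\Big\lceil\sum_t\log\frac{Q_k(\tilde v_t|s_t,u_t)}{Q_k(\tilde v_t|u_t)}\Big\rceil$$
and selects the first $j$ whose word lies in $\mathcal C$.

Given $\mathcal C$, the selected word is uniform on $\mathcal C$ and independent of its label and of the other words. This has two consequences.

- **(a)** The selected word has exactly the law $\prod_tQ_k(v_t|s_t,u_t)$.
- **(b)** Given the selected word, the probability that a fixed label is not selected and carries a given word is at most the prior probability of that word.

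Moreover, $\mathbb E[j|\mathcal C]\le e^z/\Pr(\mathcal C)$, so $\mathbb E[je^{-z}]$ is at most the number of joint types. Call a label *admissible* if $|z|\le M^6$ and $j\le e^zM^{C_1}$. The summands defining $z$ are uniformly bounded. For a suitable $C_1$, the selected label is therefore admissible except with probability $M^{-10}$. The sum of $e^{-z}$ over admissible labels is $M^{O(1)}$.

The same procedure selects a $U$-word, with no conditioning sequence.

*Step 3: coding and decoding.* For each block $k$, DM 1 first selects the $U$-word. It then selects the $V$-word from an independent codebook attached to that $U$-word and to the label of the $U$-word of block $k+1$. Let $\omega_k$ be the pair formed by the $V$-label of block $k$ and the $U$-label of block $k+1$. Let $z(\omega_k)$ be the sum of their weights.

For each possible value $\omega$ of $\omega_k$, and each pair of state and $V$-sequences of block $k-1$, draw an independent word $X^\omega$ from $\prod_tQ_{k-1}(x_t|s_t,v_t)$. In block $k-1$, DM 1 plays the word of $\omega_k$. This needs a foresight of three blocks.

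The states of an unplayed block $J+1$ are simulated, and the word played in block $J$ carries a constant message. A preamble of $O(n_1)$ stages sends the states of blocks 1 and 2 by an ordinary channel code, with error probability at most $M^{-10}$. This gives DM 2 the first $U$-word and $\omega_1$.

By (a), the variables $(S,U,V,A,X,Y)$ of the different stages are independent, with law $Q_k$ in block $k$.

Suppose that DM 2 has decoded $\omega_{k-1}$. It then knows the $V$-word of block $k-1$ and the $U$-word of block $k$. Each admissible pair $\omega$ determines words $X^\omega$ and $V^\omega$. After $t\ge0$ stages of block $k$, DM 2 gives $\omega$ the score
$$\sum_{i\in\text{block }k-1}\log\frac{\Gamma(Y_i|X_i^\omega)}{Q_{k-1}(Y_i|S_i,V_i)}+\sum_{i=1}^t\log\frac{Q_k(S_i,Y_i|V_i^\omega)}{Q_k(S_i,Y_i|U_i)},\tag{18}$$
where the second sum runs over block $k$. DM 2 plays $U$ until some score reaches $z(\omega)+C_2\log M$. It then accepts that $\omega$ and plays the corresponding $A$ for the rest of the block.

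Condition on the true sequences. By (b) and the independence of the codebooks, $\mathbb E[1\{\omega\ne\omega_k\}e^{\rm score}]\le1$ for each $\omega$ and $t$. Markov's inequality and a union bound show that, for large $C_2$, a wrong pair reaches its threshold with probability at most $M^{-10}$.

Let $\zeta_i$ be the terms of the second sum in (18) for the true pair. Let $Z_k$ be the threshold of the true pair minus its first sum. The true pair is accepted at time
$$t_k=\min\{t\ge0:\zeta_1+\dots+\zeta_t\ge Z_k\}.$$
Up to a constant shift and rounding, $Z_k$ is a sum of $O(n_k)$ independent bounded terms. Its mean is $\Delta_k+O(\log M)$, where
$$\Delta_k=n_kI_k(S;V|U)+n_{k+1}I_{k+1}(S;U)-n_{k-1}I_{k-1}(X;Y|S,V)$$
and $I_k$ refers to $Q_k$. We show below that $t_k\le n_k$ except with probability $O(M^{-10})$. All failures together then cost $O(1)$ in expectation. In the expectations below, $t_k$ is capped at $n_k$.

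*Step 4: the rigid case.* Here $\Delta_k=O(1)$ and $\mathbb E\zeta_i\ge I^*/2$. We have
$$\Pr(t_k>t)\le\Pr(\zeta_1+\dots+\zeta_t<tI^*/4)+\Pr(Z_k>tI^*/4).$$
Hoeffding's inequality gives the required bound on $\Pr(t_k>n_k)$, and also $\mathbb Et_k=O(\sqrt{n_k})$. The terms $\alpha_k-\gamma_k$ in (17) telescope. The total loss is therefore
$$O\Big(\alpha_1+\alpha_J+\sum_k\big(\sqrt{\alpha_k}+\chi\alpha_kr_k^2\big)\Big).$$
In the curved case $r_k=O(\alpha_k^{-1/4})$. This gives both rigid rows of the table.

*Step 5: the flexible case.* Now $n_k\epsilon_k^2=O(\log M)$ and $\chi|r_k|=O(\epsilon_k)$. Let $f_i=w(S_i,X_i,A_i)-w(S_i,X_i,U_i)$ be the cost of playing the coarse action. The law $\pi$ is supported where both $g(\cdot,\cdot,a)$ and $g(\cdot,\cdot,b)$ vanish, and $\pi\Gamma=q_a$. Hence (2) gives
$$\mathbb Ef_i=\lambda\epsilon_kD(q_a\|q_b).$$
Expansion in $\epsilon_k$ gives $I_k(V;S,Y|A)=O(\epsilon_k^2)$ and
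$$\mathbb E\zeta_i=I_k(V;S,Y|U)=\epsilon_kD(q_a\|q_b)+O(\epsilon_k^2),$$
$$I_k(S;V|U)=\epsilon_kD(\rho_a\|\rho_b)+O(\epsilon_k^2).$$
To first order, waiting thus costs $\lambda$ for each nat that it supplies.

Put $\varrho=D(\rho_a\|\rho_b)/D(q_a\|q_b)\le1$. Then
$$\Delta_k=\theta_k+2\varrho(\theta_k-\theta_{k+1})+O(\log M),\qquad n_k\mathbb E\zeta_i=2\theta_k+O(\log M).\tag{19}$$
For small $\beta$ and large $M$, we have $|\theta_{k+1}-\theta_k|\le\theta_k/10$ and $\log M=o(\theta_k)$. For large $K'$, Hoeffding's inequality puts each of $Z_k$ and $\sum_{i\le n_k}\zeta_i$ within $\theta_k/4$ of its mean, except with probability $O(M^{-10})$. On that event, $0<Z_k\le\sum_{i\le n_k}\zeta_i$. So $t_k\le n_k$, and the overshoot at $t_k$ is bounded. Therefore
$$\mathbb E\sum_{i\le t_k}\zeta_i\le\Delta_k+O(\log M).\tag{20}$$

Wald's identity does not apply directly, because $Z_k$ depends on the whole of block $k$. Put $h_i=f_i-\lambda\zeta_i$. Then $|\mathbb Eh_i|=O(\epsilon_k^2)$ and $\mathbb E|h_i|=O(\epsilon_k)$. The event $t_k\ge i$ says that $Z_k>m_i$, where $m_i=\max_{0\le t<i}(\zeta_1+\dots+\zeta_t)$.

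Let $Z_k^{(i)}$ be $Z_k$ computed without the term of stage $i$ of block $k$. The pair $(Z_k^{(i)},m_i)$ is independent of that stage. The events $Z_k>m_i$ and $Z_k^{(i)}>m_i$ can differ only if $|Z_k^{(i)}-m_i|\le C$.

This last event has probability $O(n_k^{-1/2})$, by the Berry–Esseen theorem applied to the first sum in (18). That sum is independent of the other terms. Its summands have variance bounded below, because their mean is at least $I^*/2$ while they are nonpositive with probability at least $\min\Gamma$. Hence
$$\Big|\mathbb E\sum_{i\le t_k}h_i\Big|=O\big(n_k\epsilon_k^2+\epsilon_k\sqrt{n_k}\big)=O(\log M).$$
With (20), coarse play costs at most $\lambda\Delta_k+O(\log M)$ in block $k$. By (19) and the choice of $\gamma_k$, the sum $\sum_k(\alpha_k-\gamma_k-\Delta_k)$ telescopes up to $O(J\log M)$. By (17), the total loss is
$$O(\alpha_1+\alpha_J+J\log M),$$
which gives both flexible rows of the table.

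*Step 6: arbitrary $T$ and $L$.* Multiplying all $\alpha_k$ by a common factor from a bounded range changes none of the orders. It moves the length of the episode continuously, up to rounding errors totalling $O(J)$. Every sufficiently large length can therefore be met with $O(J)$ idle stages.

Take $M$ of the largest order allowed by the horizon $T$ and the foresight $L$. Cut the horizon into episodes whose lengths differ by at most a factor two. In the order of the table, the loss per stage is at most a constant times
$$T^{-2/5}+L^{-1/2},\qquad \Big(\frac{\log T}T\Big)^{2/3}+\frac{\log L}L,\qquad L^{-1/2},\qquad\frac{\log^2L}L.$$
The second expression is $O(\psi\log L)$, as one sees by separating the cases $L\ge\sqrt T$ and $L<\sqrt T$. This completes the proof of Theorem 1. ∎

### B. Proof of Theorem 2

*Nondegeneracy.* Fix $\rho$. The value $v$ is the support function of a compact convex set, evaluated at $w$. It is differentiable for almost every $w$, and there the optimizer is unique.

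For a set $Z$ of triples, the function $t\mapsto v(w+t1_Z)$ is convex and nondecreasing. If an optimizer at $t$ vanishes on $Z$, the function is constant on $(-\infty,t]$. That optimizer remains optimal slightly beyond $t$, unless $t$ is the endpoint of the interval of constancy. Fubini's theorem gives the last requirement of Definition 1 for almost every $w$.

Finally, almost every $w$ has a unique best pair $(x,a)$ in each state. If then $v=\bar v$, the optimizer has $I(X;Y|S,A)=0$. This forces $I(S;A)=0$ and $v=v_0$.

*Non-resonance.* Fix the used actions and their supports $\Sigma_a$. Take as parameters the laws $\boldsymbol\pi=(\pi_a)$, the weights $\mathbf p=(Q^*(a))$, the multipliers $\lambda$ and $\mu$, and the values of $w$ off the support. They determine $(\rho,w)$ smoothly, through (2) and $\rho=\sum_ap_a\rho_a$. There are $|\mathcal S||\mathcal X||\mathcal A|+|\mathcal S|$ parameters, one more than the dimension of $(\rho,w)$.

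A resonant problem satisfies $\Phi=0$ and one of countably many analytic equations $f(\boldsymbol\pi)=0$. None of these functions $f$ is identically zero. This is clear for $\rho_b(s)-\rho_{b'}(s)$. For an equation involving heights, hold all the conditional laws $\pi_a(x|s)$ fixed. What varies is an integer combination of the $\log\rho_b(s)$. It is positive at the resonant point, by the definition of an ascent, so it is nontrivial and hence nonconstant.

The zero set of a nonzero analytic function on a connected analytic manifold is covered by countably many connected analytic hypersurfaces. Indeed, at each zero some derivative vanishes and has a nonzero gradient.

Apply this to $f$, and let $\mathcal N$ be one of the hypersurfaces. We need only consider those that contain a point where the $\rho_a$ are not all equal. At such a point, $\Phi$ is $H(\sum_ap_a\rho_a)$ plus an affine function of $\mathbf p$, so it is not identically zero in $\mathbf p$. We may thus apply the same fact to $\Phi$, with $\boldsymbol\pi$ restricted to $\mathcal N$. The resonant parameters lie in countably many manifolds of codimension two, whose images have measure zero.

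*The four classes.* Let $|\mathcal S|=|\mathcal X|=2$. Choose two or three distinct laws $\rho_a$ close to $\rho$, and positive weights with $\sum_ap_a\rho_a=\rho$. For a flexible problem, take $\Sigma_a=\mathcal S\times\mathcal X$. For a rigid one, remove one point from this set, a different point for each $a$.

As $I(S;A)$ is small, we can choose $\pi_a(x|s)$ with these supports so that $I_{\pi_a}(X;Y|S)=I(S;A)$ for every $a$. Then $\Phi=0$. With two actions, $\mathcal P$ is a point. With three it is a segment, on which $\Phi$ is nonconstant by the strict convexity of $D(\cdot\|\rho)$.

Choose $\lambda>0$, any $\mu$, and $g>0$ off the support, and define $w$ by (2). This is a certificate, and so are all nearby parameters on the hypersurface $\Phi=0$. On this set the map to $(\rho,w)$ is continuous and injective, because the optimizer and the multipliers are unique. Its image is open by invariance of domain. ∎

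### C. Proof of Theorem 3

Take $n_k=\lceil\alpha_k\rceil$ from the flexible schedule, curved or flat as appropriate, and modify it so that $n_1=n_2$. Block $k$ has a law $Q_k$ on the curve of Lemma 1. Its $A$-word is selected as in Step 2, with a label of weight $z_k$. The preamble provides the first two words, and $Q_1=Q_2=Q^*$.

Labels $3,\dots,J$ are sent one after another, starting with block 1. In block $j$, the action $X_t$ is drawn from $Q_j(\cdot|S_t,A_t)$, independently for each stage and each possible label. For every admissible label, DM 2 accumulates the scores $\log[\Gamma(Y_t|X_t)/Q_j(Y_t|S_t,A_t)]$ of that label's word. It stops when one total reaches the label's weight plus $C_2\log M$. It acknowledges by departing once from its prescribed action, and DM 1 moves to the next label. False decisions are bounded as in Step 3, with an additional union bound over starting times.

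Give each stage of block $j$ the *nominal value* $I_{Q_j}(X;Y|S,A)$. Let $\Xi_k$ be the total nominal value of the stages from the acknowledgement of label $k$ to the end of block $k$, with $\Xi_2=2n_2I^*$. Both DMs know $\Xi_{k-1}$ when label $k$ is selected. They choose $Q_k$ so that
$$n_k\Phi(Q_k)=\Xi_{k-1}-2n_kI^*.\tag{21}$$

Given the earlier blocks, the stages of block $k$ are i.i.d. with law $Q_k$. By Hoeffding's inequality, each $z_k$ and all partial sums of true scores in block $k$ are within $O(\sqrt{n_k\log M})$ of their conditional means, except with total probability $O(M^{-9})$. On this event we claim that
$$\Xi_k=2n_kI^*+O\big(\sqrt{n_k\log M}\big).\tag{22}$$

Suppose that (22) holds up to $k-1$. For small $\beta$ and large $M$, equation (21) has a solution close to $Q^*$. The stages available before block $k$ lie in at most three blocks, and their total score is close to $2n_kI^*$. The weight $z_k$ is close to $n_kI^*$. Label $k$ is therefore acknowledged before block $k$ begins. It consumes a nominal value of $n_kI_{Q_k}(S;A)+O(\sqrt{n_k\log M})$. Thus
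$$\Xi_k=\Xi_{k-1}-n_k\Phi(Q_k)+O\big(\sqrt{n_k\log M}\big),$$
which is (22), with a constant independent of $k$. A foresight of four blocks suffices. If a failure occurs, DM 1 gives up, and for the analysis we put $Q_k=Q^*$ from then on.

In the curved case, (21) and (22) give $n_k\Phi(Q_k)^2=O(\log M)$. By (4), the total loss is therefore at most
$$-\lambda\,\mathbb E\sum_kn_k\Phi(Q_k)+O(n_1+J\log M).$$
Up to $O(J)$, the expectation of $\sum_kn_k\Phi(Q_k)$ equals that of $\sum_kz_k$ minus the total true score of all stages. The stages spent on label $k$ have score $z_k+O(\log M)$, and only $O(n_J)$ stages follow the last acknowledgement. The total loss is thus $O(n_1+n_J+J\log M)$, and Step 6 finishes the proof. ∎

### D. Comments on Theorem 1

The two tests have separate meanings. Rigidity concerns the cost of channel fluctuations. In a flexible problem, DM 2 can play $b$ where $a$ was intended without leaving the optimal support. The payoff it gives up is then repaid in information at the rate $\lambda$, so good and bad channel realizations cancel to first order. In a rigid problem no such substitution exists, and DM 1 cannot adapt to noise that it does not see.

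Curvature concerns the cost of accumulating information. In a curved problem, building a stock of $B$ nats costs at least order $(B/T)^2$ per stage, by (7). Balancing this against the bounds $B^{-1/2}$ and $B^{-1}$ in (16) explains the exponents $2/5$ and $2/3$. In a flat problem, the stock can be built and spent along $\mathcal P$ at no net cost.

If $w$ does not depend on $x$, the problem is lossy source transmission with past symbols revealed to the decoder. When it is nondegenerate, every $Q^*(\cdot|s,a)$ is the same capacity-achieving input, so the problem is flexible. The square-root penalty that [8] finds for block codes is absent from this model.

Non-resonance cannot simply be dropped. Take a uniform binary state, a binary symmetric channel and $w=1\{s=a\}$. This problem is nondegenerate, curved and flexible. Yet the uncoded strategies $X_t=S_{t+1}$ and $A_t=Y_{t-1}$, a matched pair in the sense of [16], lose only $O(1/T)$ with $L=1$.

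## IV. Application to power control over interference channels

In the application of [1], each transmitter is either off or at full power. Let the monitoring channel be positive, with distinct rows. A nondegenerate problem then has two distinct laws $\rho_a$, so it is curved, whatever the channel gains and the payoff. It is rigid exactly when each power level of transmitter 2 is paired with some $(s,x)$ that is never paired with the other level.

Both possibilities occur in a simple collision model. A uniform binary state indicates which of two links is usable, and the payoff is 1 when that link transmits alone. After relabelling, $w=1\{s=x=a\}$, which is the matching-pennies problem of [2]. Let $\Gamma$ be binary symmetric with crossover probability $p\in(0,1/2)$. With $h$ the binary entropy, put
$$C_p=\log2-h(p),\qquad z_0=\log\frac{1-p}p,\qquad\vartheta_0=\frac1{1+2p^{1-p}(1-p)^p},$$
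$$F(p)=\log2-h(\vartheta_0)-(1-\vartheta_0)C_p.$$

**Corollary 1.** *If $F(p)<0$, the loss has order $L^{-1/2}+T^{-2/5}$. If $F(p)>0$, it is $O\big((L^{-1}+T^{-2/3})\log^2L\big)$. For all but countably many $p$ with $F(p)>0$, it is also $\Omega(L^{-1}+T^{-2/3})$.*

The function $F$ tends to $\log2$ as $p\to0$. Near $p=1/2$ it equals $-(1-2p)^2/4+O((1-2p)^4)$. Numerically, it changes sign at $p\approx0.173$.

*Proof.* We give certificates. Let $A$ be uniform, let $\Pr(S=A)=\vartheta$, and let $X$ be uniform when $S\ne A$.

Suppose that $F(p)<0$, and let $X=A$ when $S=A$. Then $\Phi=\log2-h(\vartheta)-(1-\vartheta)C_p$. This is increasing on $[1/2,1]$, and $\vartheta_0>1/2$, so it has a root $\vartheta\in(\vartheta_0,1)$. Take $1/\lambda=\log\frac\vartheta{1-\vartheta}+C_p$. Then (2) holds with $g=0$ on the support and with $g=1-\lambda(1-2p)z_0$ when $s=a\ne x$. The latter value is positive, because
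$$\log\frac{\vartheta_0}{1-\vartheta_0}+C_p=(1-2p)z_0.$$
The two supports omit different points, so the problem is rigid.

Suppose that $F(p)>0$. For $z\in[0,z_0]$, choose $\vartheta$ and the law of $X$ given $S=A$ so that $q_a$ has the following relative weights: $e^z$ at $(a,a)$, $1$ at $(a,1-a)$, and $e^{pz}$ at each point with $s\ne a$. Then $\Phi=\log2+h(p)-H(q_a)$ increases with $z$ from $-C_p$ to $F(p)$. At its root $z(p)\in(0,z_0)$ the support is full, and (2) holds with $g\equiv0$ and $1/\lambda=(1-2p)z$. The problem is flexible.

Every height equals $(1-p)z$. Resonance therefore requires $z_0=z(p)\,[k(1-p)+j]$ with $k\ge1$ and $j\in\{-1,0,1\}$. The equation $H(q_a)=\log2+h(p)$ defines $z(p)$ analytically on all of $(0,1/2)$. As $p\to0$, $z(p)$ stays bounded while $z_0\to\infty$. Each resonance equation thus has only countably many solutions. ∎

In this example, coming within $\eta$ of the limiting payoff takes a foresight of order $\eta^{-2}$ when $F(p)<0$. Order $\eta^{-1}$ suffices, up to logarithms, when $F(p)>0$ or when transmitter 1 can see the power levels of transmitter 2.

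## V. Concluding remarks

For a positive monitoring channel and almost every state distribution and payoff, the solution of the convex program of [1] determines the speed at which its value is approached. It also shows how much foresight is needed, and identifies a class of problems in which observing the other DM gives a polynomial improvement.

Several questions remain open. We have not found the leading constants, or the exact logarithmic factors in the flexible classes. Theorem 3 has no matching converse here. The results do not cover degenerate problems, or monitoring channels that have zero entries or depend on the state and on the action of DM 2.
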